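# The weakly disordered XY model on a random cubic graph as an Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solutions of the cavity equations indicate that the $\pm J$ XY model on a random 3-regular graph turns glassy at low temperature $T$ for any density $\epsilon$ of antiferromagnetic bonds. We ask which spin glass appears when $\epsilon$ and $T$ are both small. We answer in the regime where the size diverges first, and then $\epsilon,T\to0$ with $T/\epsilon$ bounded away from $0$ and $\infty$. Each antiferromagnetic bond carries a two-valued chirality. We prove that the law of these variables is approximated, in relative entropy per variable, by a mean-field Ising spin glass with explicit heavy-tailed couplings.

We then locate the onset of chiral-glass order to leading order. For an explicit function $\epsilon_*(T)$, the mean square chiral overlap tends to zero if $\lim\epsilon/\epsilon_*(T)\le1$, and stays bounded away from zero if this limit exceeds $1$. The ratio $T/\epsilon_*(T)$ is close to $13.016$ but does not converge: it is a nonconstant periodic function of $\log_2T$.

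## I. Introduction

Continuous spins respond to frustration by tilting, which Ising spins cannot do. The difference is most visible at weak disorder. Lupo and Ricci-Tersenghi [1] solved the cavity equations of the $q$-state clock model on random 3-regular graphs. Their phase diagrams converge quickly with $q$, except in the corner where temperature and disorder are both small. There the data indicate that the glassy phase of the XY model reaches the pure ferromagnetic point.

Little is known analytically about this corner. The expansions of Refs. [1,2] locate the boundary of the paramagnetic phase, but not transitions inside the magnetized region. Glassy XY ferromagnets have been studied further by numerical cavity methods [3]. The rigorous results of Ref. [4] concern replica symmetric regimes. We therefore ask: if one magnifies the corner, which variables freeze, with which Hamiltonian, and on which line?

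The candidate variables are known from lattice magnets. A sufficiently strong antiferromagnetic bond cants the nearby spins in one of two senses, and spin waves couple these two-level systems. This picture is due to Villain [5] and was developed in Ref. [6]. Scaramucci *et al.* [7] derived a dipolar Ising Hamiltonian on the cubic lattice within the spin-wave approximation. They also suggested that randomly oriented impurities should form a spin glass.

On a random cubic graph we turn this picture into a theorem about the full nonlinear model at positive temperature. We take the size to infinity first, and then let $\epsilon,T\to0$ with $T\asymp\epsilon$. Two antiferromagnetic bonds at distance $r$ interact with strength of order $2^{-r}$, and each has of order $\epsilon2^r$ partners at that distance. The effective model is therefore a dyadic, or "St. Petersburg", version of the Lévy spin glass of index one [8–10]. We also prove that its critical point gives, to leading order, the onset of long-range chiral-glass order in the XY model itself. Reference [1] sets chiral order aside because random graphs have almost no short loops. The chiralities used here live on single bonds and need no loops.

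The paper is organized as follows. Section II defines the models and states the two theorems. Section III constructs the canted states and bounds the fluctuations around them. Section IV proves the convergence to the Ising model, and Sec. V derives the critical line. Three technical lemmas are proved in the appendices.

## II. The models

### A. XY model

Let $G$ be the 3-regular configuration model on $N$ vertices. Orient each edge $e$ and write $\nabla_ef=f(e^+)-f(e^-)$. The Hamiltonian is
$$H(\theta)=-\sum_eJ_e\cos\nabla_e\theta,\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^N .$$
The couplings are independent, with $J_e=-1$ with probability $\epsilon$ and $J_e=1$ otherwise. We write $\langle\cdot\rangle$ for the Gibbs average at temperature $T=1/\beta$, and $\mathbb E$ for the disorder average.

Edges with $J_e=-1$ are called *defects*. They form a set $D$ of size $n$, with mean $\bar n=3\epsilon N/2$. The *chirality* of $a\in D$ is $s_a=\operatorname{sign}\sin\nabla_a\theta$. Let $\mu$ be the law of $s=(s_a)$ under the Gibbs measure. The overlap $Q=n^{-1}\sum_as_as'_a$ of two replicas satisfies
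$$\langle Q^2\rangle=n^{-2}\sum_{a,b\in D}\langle s_as_b\rangle^2 .$$

One constant $I\in(0,1)$ enters our results. It is defined by
$$I=\sin2\phi_0,\qquad\phi_k=\sum_{l>k}\arcsin(2^{-l}I).\tag{1}$$
The angle $\phi_0$ increases with $I$ and satisfies $I\le\phi_0\le\pi I/3$. As long as $\phi_0\le\pi/4$ we have $\sin2\phi_0>I$, and afterwards $\sin2\phi_0$ decreases. So the solution exists and is unique, with $\pi/4<\phi_0<\pi/3$ and $I>\sqrt3/2$. Numerically, $I\simeq0.93908$.

### B. Ising model with St. Petersburg couplings

Fix $\lambda>0$, $K\in[1,2]$ and an integer cutoff $M\ge1$, and take $n$ Ising spins. For each level $|k|\le M$, draw a Poisson number of bonds with mean $n\lambda2^k/2$. Each bond has independent uniform endpoints $a,b$, a uniform sign $\sigma$, and strength $K_k=2^{-k}K$. The Gibbs measure is
$$\nu_M(s)=Z_M^{-1}\exp\sum_{\rm bonds}K_k\sigma s_as_b .$$
Set
$$\hat Z=2^{-n}\sum_s\prod_{\rm bonds}(1+\sigma s_as_b\tanh K_k),\qquad\rho_M=\lambda\sum_{|k|\le M}2^k\tanh^2K_k,$$
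and $\rho=\lim_M\rho_M$.

This is a Viana–Bray model with bounded symmetric couplings. For every such model, $n^{-1}\mathbb E\ln Z_M$ converges [11], so
$$\Omega=-\lim_{n\to\infty} n^{-1}\mathbb E\ln\hat Z$$
exists. Guerra and Toninelli [12, Theorem 1 and Sec. 5] proved that
$$\Omega=0\ \text{ if }\rho_M<1,\qquad\Omega>0\ \text{ if }\rho_M>1.\tag{2}$$

### C. The weak-disorder limit

Let $r_0=\lfloor\log_2(3I^2/T)\rfloor$. A *scaling sequence* is a sequence $(\epsilon,T)\to(0,0)$ along which
$$3I^22^{-r_0}/T\to K\in[1,2],\qquad2^{r_0+1}\epsilon\to\lambda\in(0,\infty).$$
Every sequence $(\epsilon,T)\to(0,0)$ with $T/\epsilon$ bounded away from $0$ and $\infty$ has such a subsequence. Define
$$\frac1{\epsilon_*(T)}=\sum_{r\in\mathbb Z}2^{r+1}\tanh^2\!\Big(\frac{3I^2}{2^rT}\Big).\tag{3}$$
Along a scaling sequence, $\epsilon/\epsilon_*(T)\to\rho$.

**Theorem 1.** *Fix a scaling sequence. For every $M$, the disorder of the XY model can be coupled with that of the Ising model on the spin set $D$ so that*
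$$\limsup_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac1{\bar n}\,\mathbb E\,\mathrm{KL}(\mu\,\|\,\nu_M)\le C\,2^{-M/2}.$$
*Here $\mathrm{KL}$ is the relative entropy, and $C$ depends only on $\lambda$.*

In other words, the true law of the chiralities minimizes the Ising free energy functional, up to an arbitrarily small error per spin. This holds on both sides of the transition.

**Theorem 2.** *Fix a scaling sequence, and let $\rho=\lim\epsilon/\epsilon_*(T)$.*

*(i) If $\rho\le1$, then $\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathbb E\langle Q^2\rangle=0$.*

*(ii) If $\rho>1$, then $\liminf_{\epsilon\to0}\liminf_{N\to\infty}\mathbb E\langle Q^2\rangle>0$.*

In particular, part (ii) gives long-range order at fixed small positive values of $\epsilon$ and $T$.

### D. Random graphs

From now on, $o(1)$ refers to $N\to\infty$ followed by $\epsilon\to0$, at fixed $M$. Constants $c,C>0$ may depend on $\lambda$, and depend on $M$ only when we write $C_M$. Dots and unmarked norms are Euclidean. We set
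$$R=\lceil100\log_2(1/\epsilon)\rceil,\qquad\delta=\epsilon^{2/5}.$$

At fixed $\epsilon$, the expected number of edges within distance $10R$ of a cycle of length at most $20R$ is bounded in $N$. These edges contribute $o(N)$ to all the extensive quantities below, so we perform local computations on the tree. We call these contributions *negligible* and omit them. We do the same with terms $O(\epsilon^{10}N)$, and with events whose probability vanishes as $N\to\infty$.

Let $d(e,f)$ be the distance in the line graph, so that $2^{r+1}$ edges lie at distance $r\ge1$ from $e$. If the closest endpoints of $e\ne f$ are $e^\alpha$ and $f^{\alpha'}$, with $\alpha,\alpha'=\pm$, put $\sigma_{ef}=\alpha\alpha'$. A vertex has *depth $k$ below $e^\pm$* if it lies at distance $k$ from $e^\pm$, on that side of $e$.

With probability tending to one, all nontrivial adjacency eigenvalues of $G$ have modulus at most $2.9$ [13]. Let $A_l$ count nonbacktracking walks of length $l$, and let $S_l^\pm f(e)$ be the sum of $f$ at depth $l$ below $e^\pm$. We have $A_{l+1}=A_1A_l-2A_{l-1}$ for $l\ge2$, and $A_lf(e^\pm)=S_l^\pm f(e)+S_{l-1}^\mp f(e)$. For $|x|\le2.9$, the roots of $z^2-xz+2$ have modulus below $1.78$. Hence
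$$\|A_lf\|+\|S_l^\pm f\|\le C\,1.8^l\|f\|\qquad\text{if }\textstyle\sum_vf(v)=0.\tag{4}$$
The spectral gap also gives
$$F(f):=\sum_e(1-\cos\nabla_ef)\ge c\min_{m\in\mathbb C}\sum_v|e^{if(v)}-m|^2.\tag{5}$$

## III. Canted states

### A. A single defect

Consider the infinite tree with one defect $a$, and let $\psi=\pm\phi_k$ at depth $k$ below $a^\pm$. By Eq. (1), the current $J\sin\nabla\psi$ is conserved at every vertex, so $\psi$ is stationary. It is also stable against large perturbations.

**Lemma 1.** *Let $f$ have finite support, with $|f|\le\pi$ and $\sin(2\phi_0+\nabla_af)\ge-1/2$. Then $H(\psi+f)-H(\psi)\ge c\|f\|^2$.*

*Proof.* Let $\Lambda$ be the diagonal matrix with entries $\Lambda_v=\sum_{v'\sim v}J_{vv'}\cos(\psi_v-\psi_{v'})$, and put $\mathcal L=\Lambda-J$. Stationarity says that $\mathcal Le^{i\psi}=0$. Since the spins have unit length, the vector $x=e^{i(\psi+f)}-e^{i\psi}$ satisfies
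$$H(\psi+f)-H(\psi)=\tfrac12\,\bar x\cdot\mathcal Lx .$$

The operator $\mathcal L$ commutes with a reflection exchanging the two sides of $a$. On even and on odd functions it reduces to a Schrödinger operator on one half-tree. In each case there is a positive solution, namely $h=\cos\psi$ and $h=\sin\psi$ respectively. The quadratic form is then a positive multiple of $\sum_{v\sim v'}h_vh_{v'}|x_v/h_v-x_{v'}/h_{v'}|^2$. Thus $\mathcal L\ge0$, and its kernel in $\ell^2$ is spanned by $\sin\psi$.

Moreover, $\mathcal L$ is a compact perturbation of the tree Laplacian, whose spectrum starts at $3-2\sqrt2>0$. So $0$ is an isolated eigenvalue, and
$$x=z\sin\psi+w,\qquad z\in\mathbb C,\qquad\|w\|^2\le C[H(\psi+f)-H(\psi)].$$

The two numbers $\cos\phi_0\pm(i+z)\sin\phi_0+w(a^\pm)$ have modulus one. This always gives $|z|\le C(1+\|w\|)$. For small $\|w\|$ it gives $z=O(\|w\|)$ or $z=-2i+O(\|w\|)$. In the second case $\sin(2\phi_0+\nabla_af)=-I+O(\|w\|)$, which is excluded. Hence $|z|\le C\|w\|$ in all cases, and $\|f\|\le\frac\pi2\|x\|\le C\|w\|$. ∎

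### B. Many defects

On $G$, let $\psi_a=\pm(\phi_k-\phi_R)_+$ at depth $k$ below $a^\pm$. Near short cycles we set $\psi_a=0$. Define the current $j_a$ by
$$j_a(a)=-I,\qquad j_a(e)=\sigma_{ae}I2^{-d(a,e)}\quad\text{for }1\le d(a,e)\le R,$$
and $j_a=0$ elsewhere. For $s\in\{\pm1\}^D$, put $\Theta_s=\sum_as_a\psi_a$ and $j_s=\sum_as_aj_a$.

A telescoping sum gives $j_a\cdot\nabla f=-I2^{-R}(S_R^+-S_R^-)f(a)$. By Eq. (4), the current is therefore almost conserved:
$$|j_s\cdot\nabla f|\le C\epsilon^{15}\sqrt N\,\|f\|.\tag{6}$$

We measure the error of superposing defects with the quantities
$$w_a(e)=2^{-d(a,e)}\mathbf 1_{d(a,e)\le R},\qquad W_e=\sum_{a\in D}w_a(e),\qquad V_e=\sum_{a\ne b\in D}w_a(e)w_b(e).$$
They satisfy $W_e\le2R+1$, $\mathbb EW_e\le C\epsilon R$ and $\mathbb EV_e\le C\epsilon^2R^2$. Also, the terms of $W_e$ other than the largest one add up to at most $\sqrt{V_e}$.

Let $z_a(e)=e^{is_a\nabla_e\psi_a}$, with an extra factor $-1$ when $e=a$. Then $|z_a(e)-1|\le2w_a(e)$. Moreover $\operatorname{Im}z_a=s_aj_a$, up to an error $O(2^{-R})$ at $e=a$. Since $|z_a|=1$,
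$$J_ee^{i\nabla_e\Theta_s}=\prod_az_a(e)=1+\sum_a(z_a(e)-1)+O(V_e).\tag{7}$$
In Appendix A we use this expansion to carry Lemma 1 over to $G$.

**Lemma 2.** *Let $f$ vanish on at least half of the vertices, with $|f|\le\pi$. Suppose that $s_a\sin(2s_a\phi_0+\nabla_af)\ge-1/2$ for every defect with $V_a\le1/4$. Then*
$$H(\Theta_s+f)-H(\Theta_s)\ge c\|f\|^2-C\sum_eV_e .$$

### C. Thermal fluctuations

Given $\theta$, let $s$ be its chiralities, and let $\omega\in(2\pi/N)\mathbb Z$ minimize $\sum_v|e^{i\theta_v}-e^{i\omega}|^2$. Write
$$\theta=\omega+\Theta_s+\xi,\qquad\xi\in(-\pi,\pi]^N .$$
Call an edge *bad* if $|\nabla_e\xi|>\delta$, and put $y_e=|\nabla_e\xi|\,\mathbf 1_{e\text{ bad}}$.

**Lemma 3.** *We have $\mathbb E\langle\sum_ey_e^2\rangle\le C\epsilon^2R^2N$. Consequently,*
$$\mathbb E\Big\langle\sum_ey_e\Big\rangle\le C\epsilon^{8/5}R^2N,\qquad\mathbb E\langle\#\{\text{bad edges}\}\rangle=o(\bar n).\tag{8}$$

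*Proof.* We start with a crude bound. Restricting the partition function to $|\theta_v|\le\sqrt T$ shows that $H(\theta)\le H(0)+NT\ln(1/T)$, except with Gibbs probability at most $(C\sqrt T)^N$. Then $F(\theta)\le H(\theta)-H(0)+4n\le C\epsilon RN$. Using Eq. (5) and $\sum_v|\Theta_s(v)|\le CnR$, we get
$$\|\xi\|^2\le C\epsilon RN.\tag{9}$$

Fix $h\in[2^{-8}\delta,\delta]$. Write $\xi=\xi^h+f$, where $\xi^h$ is $\xi$ clipped to $[-h,h]$. By Eq. (9), $f$ vanishes on most vertices. The sign condition of Lemma 2 also holds, because $s_a\sin\nabla_a\theta\ge0$ and $|\nabla_a\Theta_s-2s_a\phi_0|\le V_a+O(2^{-R})$.

We now compare $H(\Theta_s+\xi)-H(\Theta_s+\xi^h)$ with $H(\Theta_s+f)-H(\Theta_s)$. Edge $e$ contributes to their difference the amount
$$\int_0^{\nabla_e\xi^h}\!\!\int_0^{\nabla_ef}J_e\cos(\nabla_e\Theta_s+t+t')\,dt'\,dt .$$
The product of the two upper limits is nonnegative, since $\xi^h$ and $f$ are nondecreasing functions of $\xi$. Put $\kappa=-\cos2\phi_0>0$. If $V_e$ is below a small constant, the product in Eq. (7) shows that $J_e\cos\nabla_e\Theta_s\ge\kappa/2$. There are three cases.

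- If $V_e$ is small and $|\nabla_ef|\le\kappa/4$, the integral is nonnegative.
- If $|\nabla_ef|>\kappa/4$, it is at least $-Ch(\nabla_ef)^2$.
- If $V_e$ is not small, it is at least $-CV_e$.

Since $h\to0$, Lemma 2 yields
$$H(\theta)-H(\Theta_s+\xi^h)\ge c\|f\|^2-C\sum_eV_e.\tag{10}$$

Next consider the map $\theta\mapsto\tilde\theta=\omega+\Theta_s+\xi^h+\epsilon^2f$. It is injective for each of the $N2^n$ values of $(\omega,s)$. Its Jacobian is $\epsilon^{2B}$, where $B=\#\{v:|\xi_v|>h\}$. Therefore $\langle e^{\beta[H(\theta)-H(\tilde\theta)]}\epsilon^{2B}\rangle\le N2^n$, and Jensen's inequality gives
$$\langle H(\theta)-H(\tilde\theta)\rangle\le2T\ln(1/\epsilon)\langle B\rangle+T\ln(N2^n).$$
We also have $|H(\tilde\theta)-H(\Theta_s+\xi^h)|\le C\epsilon^2N$.

Put $m(h)=\mathbb E\langle\sum_v(|\xi_v|-h)_+^2\rangle$, so that $\mathbb E\langle B\rangle\le4h^{-2}m(h/2)$. Together with Eq. (10), this gives
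$$m(h)\le C\epsilon^{1/5}R\,m(h/2)+C\epsilon^2R^2N .$$
Six iterations, starting from Eq. (9), give $m(\delta/4)\le C\epsilon^2R^2N$. Finally, every bad edge has an endpoint $v$ with $y_e\le4(|\xi_v|-\delta/4)$. ∎

Multiply Eq. (7) by $e^{i\nabla_e\xi}$ and take the imaginary part. This linearizes the current, with an error $O(|\nabla_e\xi|^3+|\nabla_e\xi|W_e+V_e+2^{-R})$. Hence, for *every* $s\in\{\pm1\}^D$,
$$J_e\sin\nabla_e(\Theta_s+\xi)=\nabla_e\xi+j_s(e)+O(\delta^3+\delta W_e+V_e+Ry_e).\tag{11}$$

## IV. Convergence to the Ising model

### A. The graph of defects

For $|k|\le M$, join two defects $a,b$ by a bond of level $k$ and sign $\sigma_{ab}$ whenever $d(a,b)=r_0+k$. Local convergence of this graph would not be enough for a spin glass, so we compare it globally with the Poisson graph.

**Lemma 4.** *These bonds can be coupled with those of Sec. II B so that the expected number of differing bonds is $o(\bar n)$.*

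*Proof.* Expose the defects first, and then expose $G$ layer by layer, outward from all of them at once. At stage $h$, the *frontier* consists of the unmatched half-edges at distance $h$ from the set of defect endpoints. Each frontier half-edge is assigned to a nearest endpoint $a^\pm$, its *owner*.

We only need the $O(M)$ stages with $h=r_0/2+O(M)$, for which $2^h\asymp\epsilon^{-1/2}$. Each endpoint owns at most $2^{h+1}$ half-edges. A vertex at depth $h$ below a defect has another defect within distance $h+2$ with probability at most $C_M\sqrt\epsilon$. So the frontier has size $(1-o(1))\,2n\,2^{h+1}$, with probability $1-o(1)$.

Say that two frontier half-edges *collide* if they are matched to each other, or if they are the only two matched to the same new vertex. Their defects are then at distance $2h+2$ or $2h+3$, respectively. Conversely, a pair of defects at such a distance produces a collision, unless a third defect lies within distance $h+2$ of its midpoint. Thus collisions and bonds agree up to $o(\bar n)$ exceptions. By the law of large numbers for local counts, there are $(1+o(1))n\lambda2^k/2$ of level $k$.

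The unexposed matching is invariant under permutations of the frontier. Given the past and the numbers of collisions, the colliding half-edges are therefore a uniform sample without replacement, of size at most $C_Mn$. Reveal this sample one half-edge at a time. Each endpoint is the next owner with conditional probability at most $(1+o(1))/2n$.

The owners can thus be coupled with an independent uniform sequence of endpoints, independent of all earlier stages, with $o(\bar n)$ disagreements. A uniform endpoint is a uniform defect together with a uniform sign. Changing the numbers of bonds to independent Poisson numbers alters $o(\bar n)$ more bonds. ∎

Define
$$\mathcal K(s)=-3I^2\beta\sum_{\{a,b\}:\,|d(a,b)-r_0|\le M}\sigma_{ab}2^{-d(a,b)}s_as_b,\qquad\nu\propto e^{-\mathcal K}.$$
By Lemma 4, $\mathbb E\max_s|\ln\nu(s)-\ln\nu_M(s)|=o(\bar n)$. It is therefore enough to prove Theorem 1 with $\nu$ in place of $\nu_M$.

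### B. The effective Hamiltonian

Let $L=\lfloor(r_0-M-1)/2\rfloor$. Let $X_1$ be the set of defects that have another defect at distance less than $r_0-M$. The exceptional set $X$ consists of:

- the defects in $X_1$;
- the defects within distance $L$ of a bad edge;
- the defects with $V_a>\delta$, and those near short cycles.

We have $\mathbb E|X_1|\le C2^{-M}\bar n$. The balls of radius $L$ around defects outside $X_1$ are disjoint, and $\mathbb E[V_a\mid a\in D]\le C\epsilon R$. So Eq. (8) gives $\mathbb E\langle|X\setminus X_1|\rangle=o(\bar n)$.

We claim that, for all $s'$ agreeing with $s$ on $X$,
$$\big|\beta H(\Theta_{s'}+\xi)-\beta H(\Theta_s+\xi)-\mathcal K(s')+\mathcal K(s)\big|\le\mathcal E,\tag{12}$$
where $\mathcal E$ does not depend on $s'$ and $\mathbb E\langle\mathcal E\rangle\le(C2^{-M/2}+o(1))\bar n$. The proof has three steps.

*Single flips.* Let $\Delta_a$ denote half the difference between the values of a function at $s_a=1$ and at $s_a=-1$. A superscript $(a)$ refers to the system in which the defect $a$ is replaced by a ferromagnetic edge. The addition formula for the cosine gives
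$$\Delta_aH(\Theta_s+\xi)=\sum_ej_a(e)\,J_e^{(a)}\sin\nabla_e(\Theta_s^{(a)}+\xi)+O(2^{-R}).$$
Put $U(s)=\frac12\|j_s\|^2+j_s\cdot\nabla\xi$, so that $\Delta_aU=j_a\cdot(\nabla\xi+j_s^{(a)})$. By Eq. (11), uniformly in $s$,
$$|\Delta_a(H-U)|\le C\sum_ew_a(e)\big(\delta^3+\delta W_e^{(a)}+V_e^{(a)}+Ry_e\big).$$

We sum this bound over $a\notin X$. The first three terms are independent of $J_a$. Their total has mean at most $C\epsilon NR(\delta^3+\delta\epsilon R+\epsilon^2R^2)=o(\epsilon^2N)$.

For the last term, fix a bad edge $e$. For each $a\notin X$, follow the geodesic from $a$ toward $e$ for $L$ steps. The edges reached are distinct, so
$$\sum_{a\notin X}w_a(e)\le2^{-L}(2R+1)\le C_MR\sqrt\epsilon .$$
By Eq. (8), the last term contributes at most $C_M\epsilon^{21/10}R^4N=o(\epsilon^2N)$. Flipping one chirality at a time, we may thus replace $H$ by $U$ in Eq. (12).

*The quadratic form.* Let $\psi_b^0=\pm I(2^{-k}-2^{-R})_+$ at depth $k$ below $b^\pm$. Then $j_b=\nabla\psi_b^0-I(3-2^{1-R})\mathbf 1_b$, and $|\sum_bs_b\psi_b^0|\le CR$. By Eq. (6), gradients are orthogonal to $j_s$ up to negligible terms. Hence
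$$U(s)=\tfrac32I^2n-3I^2\sum_{\{a,b\}:\,1\le d(a,b)\le R}\sigma_{ab}2^{-d(a,b)}s_as_b .$$
Pairs with $d(a,b)<r_0-M$ lie inside $X$, so they cancel in Eq. (12).

*Distant pairs.* Let $B_r(e,f)=\sigma_{ef}2^{-r}\mathbf 1_{d(e,f)=r}$, a matrix indexed by all edges, and let $\mathcal B=\sum_{r_0+M<r\le R}B_r$. The discrete divergence theorem gives
$$2^rB_rx=\sum_{l<r}(S_l^+-S_l^-)\nabla^{\mathsf T}x-2x .$$
By Eq. (4), $\mathcal B$ has operator norm $o(1)$. Its columns have length at most $C\sqrt\epsilon\,2^{-M/2}$.

We use a theorem of Rudelson and Vershynin [14, Theorem 1.5]. If $\mathcal B$ is symmetric with zero diagonal and columns $\mathcal B_e$, and $D$ contains each index independently with probability $\epsilon$, then
$$\mathbb E\|\mathcal B|_{D\times D}\|_{\infty\to1}\le C\epsilon^2\|\mathcal B\|_{\infty\to1}+C\epsilon^{3/2}\sum_e\|\mathcal B_e\| .$$
Here the right side is at most $(C2^{-M/2}+o(1))\epsilon^2N$. This bounds the distant pairs uniformly in $s$, and proves Eq. (12).

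### C. Relative entropy

Let $P(s,\chi)$ be the joint density of the chiralities $s$ and of $\chi=\theta-\Theta_s$. Let $p(s'|\theta)$ be the law obtained by flipping each chirality of $\theta$ independently with probability $2^{-M}$. With $Z$ the XY partition function,
$$P_0(\chi)=Z^{-1}\sum_{s'}p(s'|\Theta_{s'}+\chi)\,e^{-\beta H(\Theta_{s'}+\chi)}$$
is a probability density. Relative entropy decreases on taking marginals, so
$$\mathrm{KL}(\mu\|\nu)\le\Big\langle\ln\frac{P(s,\chi)}{\nu(s)P_0(\chi)}\Big\rangle .$$

In $P_0$, keep only the terms with $s'=s$ on $X$. For $a\notin X$ we have $\nabla_a(\Theta_{s'}+\xi)=2\phi_0s'_a+O(\delta)$, so the chirality of $a$ is indeed $s'_a$. For these terms, $-\ln p\le CM|X|+C2^{-M}n$. Equation (12) then gives
$$\mathrm{KL}(\mu\|\nu)\le\big\langle\mathcal E+CM|X|+C2^{-M}n-\ln\nu(s_X)\big\rangle,$$
where $\nu(s_X)$ is the marginal probability of the spins in $X$.

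Let $t_a$ be the sum of the absolute couplings of $\mathcal K$ at $a$. Then $-\ln\nu(s_X)\le|X|\ln2+2\sum_{a\in X}t_a$. The event $a\in X_1$ and the variable $t_a$ depend on disjoint sets of edges, so $\mathbb E\sum_{a\in X_1}t_a\le CM2^{-M}\bar n$. The rest of $X$ contributes $o(\bar n)$ by the Cauchy–Schwarz inequality, since $\mathbb E\sum_at_a^2\le C_M\bar n$. This proves Theorem 1. ∎

## V. The critical line

On both sides of the line we use the entropy inequality
$$\mu(g)\le\mathrm{KL}(\mu\|\nu_M)+\ln\nu_M(e^g),\tag{13}$$
valid for any function $g$ of the chiralities.

### A. Absence of chiral order

Suppose $\rho\le1$, so that $\rho_M<1$. Under the uniform measure, an overlap value $Q$ has probability at most $e^{-n(Q^2/2+Q^4/12)}$. Averaging over the Poisson bonds therefore gives
$$\mathbb E\big[\hat Z^2\,\nu_M^{\otimes2}(e^{nQ^4/12})\big]=4^{-n}\sum_{s,s'}e^{n\rho_MQ^2/2+nQ^4/12}\le n+1 .$$
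By Jensen's inequality and Eq. (2), $\mathbb E\ln\nu_M^{\otimes2}(e^{nQ^4/12})=o(n)$. Equation (13) for two replicas and Theorem 1 give $\mathbb E\langle Q^4\rangle\le C2^{-M/2}+o(1)$. Since $M$ is arbitrary, Theorem 2(i) follows. ∎

### B. Presence of chiral order

Theorem 1 alone does not give order, because a small relative entropy per spin does not preserve a nonzero overlap. It does control bond energies. We therefore link the overlap to a bond energy inside the XY model. Put
$$\Sigma(s)=\sum_{\{a,b\}:\,d(a,b)=r_0}\sigma_{ab}s_as_b .$$

**Lemma 5.** *Along any scaling sequence,*
$$\frac2{\lambda\bar n}\,\mathbb E\langle\Sigma\rangle\ge\big(1-\mathbb E\langle Q^2\rangle\big)\tanh K-o(1).$$

The Ising model cannot reach the value $\tanh K$ when $\rho>1$. Let $\Phi(t)$ be the limit of $n^{-1}\mathbb E\ln Z_M$ when the bonds of level $0$, and only those, have strength $t$ instead of $K$.

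**Lemma 6.** *If $\rho>1$, there is $c_0\in(0,1)$ such that, for all large $M$ and all $h\in(0,1]$,*
$$\Phi(K+h)-\Phi(K)\le\frac{\lambda h}2\Big(\tanh K+h-\frac{c_0}M\Big).$$

These lemmas are proved in Appendices B and C. Apply Eq. (13) with $g=h\Sigma$. By Lemma 4 and Theorem 1,
$$h\,\mathbb E\langle\Sigma\rangle\le\bar n\big[C2^{-M/2}+\Phi(K+h)-\Phi(K)+o(1)\big].$$
Lemmas 5 and 6 turn this into
$$\mathbb E\langle Q^2\rangle\ge\frac{c_0}M-h-\frac{C2^{-M/2}}h-o(1).$$
Take $h=c_0/3M$, with $M$ a large constant. The right side is then at least $c_0/3M-o(1)$, which proves Theorem 2(ii). ∎

### C. Shape of the line

Equation (3) can be written as $T/\epsilon_*=6I^2\sum_r\tanh^2(x_r)/x_r$, with $x_r=3I^22^{-r}/T$. For $-2<\operatorname{Re}z<0$,
$$\int_0^\infty x^{z-1}\tanh^2x\,dx=2^{2-z}(2^{2-z}-1)\,\Gamma(z)\,\zeta(z-1).$$
With $\gamma_m=2\pi m/\ln2$, Poisson summation gives
$$\frac T{\epsilon_*(T)}=\frac{84\,\zeta(3)I^2}{\pi^2\ln2}+\frac{336I^2}{\ln2}\sum_{m\ne0}\Gamma(-1+i\gamma_m)\,\zeta(-2+i\gamma_m)\Big(\frac T{3I^2}\Big)^{i\gamma_m}.$$
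The constant term is about $13.016$. None of the other coefficients vanishes, so the ratio has no limit as $T\to0$. The relative amplitude of the oscillation is about $10^{-5}$.

For comparison, $\epsilon_*(0.2)\simeq0.015$, while Ref. [1] finds the instability of the ferromagnet at $\epsilon\simeq0.025$ for $T=0.2$ and $q=8$. That temperature is too high to test an asymptotic law.

## VI. Conclusions

For $T\asymp\epsilon\to0$, the chiralities of the $\pm J$ XY model on a random cubic graph form a mean-field Ising spin glass with St. Petersburg couplings. Their glassy order sets in at $\epsilon=(1+o(1))\,\epsilon_*(T)$. By Eq. (5) and the first step of Lemma 3, the magnetization tends to one on both sides of this line.

Two limitations should be kept in mind. On the ferromagnetic side we have shown that the overlap vanishes as $\epsilon\to0$, not that it is exactly zero at fixed $\epsilon$. On the glassy side we have proved long-range order, but we have not determined the overlap distribution. We expect our line to coincide asymptotically with the replica symmetry breaking line of Ref. [1], but we have not proved this.

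## Appendix A: Stability of superposed defects

We prove Lemma 2. Put
$$u_{a,e}(t)=(1-\cos t)(\operatorname{Re}z_a(e)-1)+(\sin t-t)\operatorname{Im}z_a(e),$$
so that $|u_{a,e}(t)|\le Cw_a(e)t^2$. By Eqs. (6) and (7),
$$H(\Theta_s+f)-H(\Theta_s)=F(f)+\sum_{a,e}u_{a,e}(\nabla_ef)+O\Big(\sum_eV_e\Big).\tag{A1}$$
Let $\ell$ be a large constant. We first discard two kinds of terms.

Defects farther than $\ell/2$ from $e$ contribute at most $2^{-\ell/2}+\sqrt{V_e}\le2^{1-\ell/2}+2^{\ell/2}V_e$ to $W_e$. So the terms of Eq. (A1) with $d(a,e)>\ell/2$ have total absolute value at most $C2^{-\ell/2}\|f\|^2+C_\ell\sum_eV_e$.

Call $a$ *isolated* if $V_a<4^{-\ell-1}$. At most $4^{\ell+1}\sum_eV_e$ defects are not isolated. Their terms with $d(a,e)\le\ell/2$ add up to at most $C_\ell\sum_eV_e$.

The neighborhoods of depth $\ell$ of the isolated defects are disjoint. In each of them, choose $k_a\in(\ell/2,\ell]$ so that depths $k_a-1$ and $k_a$ carry at most a fraction $C/\ell$ of the neighborhood's sum of $f^2$. Let $f^a$ be the restriction of $f$ to depths less than $k_a$, and let $f^0=f-\sum_af^a$.

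This cutting affects only the edges at distance $k_a$ from $a$. Up to an error $C\|f\|^2/\ell+C_\ell\sum_eV_e$, the right side of Eq. (A1) thus equals
$$F(f^0)+\sum_{a\text{ isolated}}\Big[F(f^a)+\sum_eu_{a,e}(\nabla_ef^a)\Big].$$
Up to $O(2^{-R})$, each bracket is the energy cost of adding $f^a$ to $s_a\psi$ on the tree. By Lemma 1 it is at least $c\|f^a\|^2$. Since $f^0$ vanishes on half of the vertices, Eq. (5) gives $F(f^0)\ge c\|f^0\|^2$. The supports are disjoint, so taking $\ell$ large proves the lemma. ∎

## Appendix B: A cavity identity for the chiralities

We prove Lemma 5 by bringing two distant defects together with an edge switching, a standard operation on regular graphs [15]. Write $r_0=k+k'+2$ with $k'-k\in\{0,1\}$. Passing to subsequences, we may fix the parity of $r_0$.

### 1. Two marked ensembles

In the ensemble $\mathbb P_1$, we choose $G$ and two independent uniform directed nonbacktracking paths, with $k+2$ and $k'+2$ edges. Their first edges are $a$ and $b$. Their last edges are $(v_1,v_2)$ and $(v_3,v_4)$.

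In the ensemble $\mathbb P_2$, we choose $G$, one uniform directed nonbacktracking path with $r_0+1$ edges, and an independent uniform directed edge $(v_2,v_4)$. The path starts with $a$ and ends with $b$. Its edge number $k+2$ is $(v_1,v_3)$.

In both ensembles $J_a=J_b=-1$, and the other couplings have their usual law. Replace the edges $(v_1,v_2),(v_3,v_4)$ by $(v_1,v_3),(v_2,v_4)$. This is a bijection between the marked graphs whose marked edges are distinct. So it maps $\mathbb P_1$ to $\mathbb P_2$, up to $o(1)$ in total variation. The switched edges are ferromagnetic with probability $1-o(1)$.

Let $\mathcal G$ be the event that the $v_l$ are far from short cycles, and that no defect other than $a,b$ lies within distance $r_0/2+2$ of them. It has probability $1-o(1)$. Each marking has weight $(9N^22^{r_0}\epsilon^2)^{-1}$ relative to the original law of $(G,J)$. Given $(G,J)$ and one marked vertex, at most $CN$ markings satisfy $\mathcal G$. Hence, for any nonnegative functions $h_v(G,J)$, and in either ensemble,
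$$\mathbb E_{1,2}[h_{v_l}\mathbf 1_{\mathcal G}]\le\frac C{\epsilon N}\,\mathbb E\sum_vh_v.\tag{B1}$$

### 2. The four marked spins

Let $g_v=\frac23(2^{-\operatorname{dist}(v,\cdot)}-2^{-R})_+$ be the truncated Green function, and put
$$\eta_v=T^{-1/2}\sum_e\nabla_eg_v\,J_e\sin\nabla_e\theta .$$
The sum is the derivative of $H$ in the direction $g_v$. Integration by parts therefore gives $\langle\eta_v^2\rangle\le\|\nabla g_v\|^2\le2/3$.

Insert Eq. (11) into $\eta_v$. We have $\nabla g_v\cdot\nabla\xi=\xi_v-A_R\xi(v)/(3\cdot2^{R-1})$. Let $\bar\xi$ be the spatial mean of $\xi$. Equations (4) and (6) give
$$\xi_v-\bar\xi=\sqrt T\,\eta_v+O\Big(\sum_e|\nabla_eg_v|\,(\delta^3+\delta W_e+V_e+Ry_e)\Big),$$
apart from errors whose absolute values have a negligible sum over $v$.

Now let $v$ be a marked vertex, in either ensemble. We have $\sum_e|\nabla_eg_v|(w_a(e)+w_b(e))\le CR\sqrt\epsilon$ and $w_a(e)w_b(e)\le C\epsilon$. The first three error terms thus have mean at most $CR^2(\delta^3+\delta\sqrt\epsilon+\epsilon)$. By Eqs. (8) and (B1), the remaining errors have mean at most $C\epsilon^{3/5}R^4$ on $\mathcal G$. The defects other than $a,b$ contribute $O(\epsilon R)$ to $\Theta_s(v)$ in mean.

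All these errors are $o(\sqrt T)$. So, modulo $2\pi$ and in probability,
$$\theta_{v_l}=\omega+\bar\xi+\sqrt T\,u_l,\qquad u_l=\eta_{v_l}+\frac{s_a\psi_a(v_l)+s_b\psi_b(v_l)}{\sqrt T}+o(1).\tag{B2}$$
In particular, the $u_l$ are tight in both ensembles.

We next identify the law of $\eta=(\eta_{v_l})_{l\le4}$ under $\mathbb P_1$. For $t\in\mathbb R^4$ and $g=\sum_lt_lg_{v_l}$,
$$\beta[H(\theta+\sqrt Tg)-H(\theta)]=t\cdot\eta+\tfrac12\sum_eJ_e\cos(\nabla_e\theta)(\nabla_eg)^2+O(\sqrt T).$$
The exponential of minus the left side has Gibbs average one, and the quadratic term is bounded. So every exponential moment of $\eta$ is uniformly bounded. At any fixed distance from the marked vertices, $W_e$ and $y_e$ tend to zero in probability. The quadratic term is therefore $\frac12\|\nabla g\|^2+o(1)$.

Under $\mathbb P_1$, the edges $a$ and $b$ are asymptotically independent uniform defects of the original ensemble. With probability $1-o(1)$ they are not bad and have $V_a,V_b\le\delta$. In that case the shift by $\sqrt Tg$ does not change their chiralities. A change of variables gives, for every function $\varphi$,
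$$\langle\varphi(s_a,s_b)e^{-t\cdot\eta}\rangle=e^{\|\nabla g\|^2/2}\langle\varphi(s_a,s_b)\rangle+o(1)$$
in probability. For typical disorder, $\eta$ is thus asymptotically Gaussian and independent of $(s_a,s_b)$. Its covariance consists of two blocks $\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

Let the two paths leave from $a^\alpha$ and $b^{\alpha'}$. By Eq. (B2), the limiting density of $u$ given $(s_a,s_b)$ is proportional to
$$\exp\Big[-\tfrac12\|u\|^2-\tfrac12(u_1-u_2)^2-\tfrac12(u_3-u_4)^2+hu_1+h'u_3\Big],\tag{B3}$$
where $h=\frac32I2^{-k}\alpha s_a/\sqrt T$ and $h'=\frac32I2^{-k'}\alpha's_b/\sqrt T$.

### 3. Reweighting

The switching multiplies the Gibbs weight by a function of the four marked spins. Restrict both Gibbs measures to the event that these spins lie within $A\sqrt T$ of one another. On this event the factor is bounded above and below. In the limit, it replaces $(u_1-u_2)^2+(u_3-u_4)^2$ in Eq. (B3) by $(u_1-u_3)^2+(u_2-u_4)^2$. Tightness under $\mathbb P_2$ allows us to remove the restriction by letting $A\to\infty$.

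The replacement multiplies the integral of Eq. (B3) by $e^{hh'/3}$. With $\sigma=\alpha\alpha'$, we have $hh'/3\to K\sigma s_as_b$. So the law of $(s_a,s_b)$ is asymptotically reweighted by $e^{K\sigma s_as_b}$.

Let $\tau=\tanh K$, and let $x=\langle s_as_b\rangle$ before the switching. The sign $\sigma$ is uniform and independent of $x$. Hence
$$\mathbb E_2\langle\sigma s_as_b\rangle+o(1)=\mathbb E_1\frac{\tau+\sigma x}{1+\tau\sigma x}=\mathbb E_1\frac{\tau(1-x^2)}{1-\tau^2x^2}\ge\tau(1-\mathbb E_1x^2).\tag{B4}$$
The left side is $2\mathbb E\langle\Sigma\rangle/(\lambda\bar n)+o(1)$, and $\mathbb E_1x^2=\mathbb E\langle Q^2\rangle+o(1)$. This proves Lemma 5. ∎

## Appendix C: Bond energy of the Ising model

We prove Lemma 6. In this appendix, brackets refer to the Ising model whose level-$0$ bonds have strength $K_0=t\in[K,K+1]$. Put $\tau=\tanh t$, $m_n=\mathbb E\langle Q^2\rangle$ and $\Omega_n=-\mathbb E\ln\hat Z$.

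Singling out one Poisson bond gives the same fraction as in Eq. (B4), with $x=\langle s_as_b\rangle$ for uniform $a,b$. Thus
$$\frac1n\,\partial_t\mathbb E\ln Z_M=\frac\lambda2\,\mathbb E\frac{\tau(1-x^2)}{1-\tau^2x^2}\le\frac\lambda2\big[\tau-\tau(1-\tau^2)m_n\big].\tag{C1}$$
In particular, $\Omega_n$ is nondecreasing in $t$. By Jensen's inequality over the signs, it is also nondecreasing when bonds are added. Choose $M_0$ with $\rho_{M_0}>1$. By Eq. (2), there is $c_1>0$ such that $\Omega\ge c_1$ for all $M\ge M_0$ and $t\ge K$.

We now bound $\Omega$ by the overlap, adding one spin as in the scheme of Aizenman, Sims and Starr [16]. In the system of $n+1$ spins, the bonds among the first $n$ form the $n$-spin system thinned by a factor $n/(n+1)$. Thinning does not increase $\Omega_n$, and it changes the law of the disorder by $o(1)$ in total variation. Loops at the new spin contribute $o(1)$. Hence $\Omega_{n+1}-\Omega_n\le-\mathbb E\ln Y+o(1)$, where
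$$Y=\Big\langle\frac12\sum_{s_0=\pm1}\prod_l(1+\sigma_ls_0s_{a_l}\tanh K_{k_l})\Big\rangle$$
and $l$ runs over the bonds of the new spin.

We have $\mathbb EY=1$. Put $\Xi=\sum_l\ln\cosh K_{k_l}$. Then $Ye^\Xi$ is the average of a hyperbolic cosine, so $Y\ge e^{-\Xi}$. It follows that
$$Y-1-\ln Y\le4(1+\Xi)(Y-1)^2 .$$

The Poisson average gives $\mathbb EY^2=\mathbb E\langle\cosh\rho'Q\rangle$, where $\rho'=\mathbb E\sum_l\tanh^2K_{k_l}\le\rho+\lambda$. With one extra bond of level $k$, this becomes $\mathbb E\langle\cosh\rho'Q+Q\tanh^2K_k\,\sinh\rho'Q\rangle$. In both cases the variance of $Y$ is at most $Cm_n+o(1)$. Singling out one bond in $\Xi$, we obtain
$$-\mathbb E\ln Y\le C\Big(1+\lambda\sum_{|k|\le M}2^k\ln\cosh K_k\Big)m_n+o(1)\le CMm_n+o(1).$$

Summing over $n$ gives $c_1\le\Omega\le CM\limsup_nm_n$. By convexity, the left side of Eq. (C1) converges to $\Phi'(t)$ for almost every $t$. So $\Phi'(t)\le\frac\lambda2(\tanh t-c_0/M)$ almost everywhere on $[K,K+1]$, for some $c_0>0$ independent of $M$. Integrating from $K$ to $K+h$ proves the lemma. ∎
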